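\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{\bf Detuned Broadcast Gossip: Explicit Mean-Square Stability Ranges on Strongly Connected Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear broadcast gossip algorithms in which companion variables conserve a weighted sum and are fed back into the states through a perturbation parameter $\epsilon$. Wu and Rabbat showed that these algorithms converge in expectation when $\epsilon$ is sufficiently small. We prove mean-square and almost sure convergence on every strongly connected digraph, with an explicit range of $\epsilon$ and an explicit rate. We then give \emph{detuned} weights for which the range, and the rate per $n$ broadcasts, are at least an absolute constant times the inverse relaxation time of two associated random walks. This requires transition probabilities of at most $1/2$, which loops can ensure. For weighted consensus the detuned weights use only in-degrees; for the exact average they also use a Perron vector. On a family of directed rings with $n$ nodes they enlarge the range and the best rate of the weights analyzed by Wu and Rabbat by a factor of order $n$, and both orders are optimal among rotation-invariant weights. On undirected graphs no spectral information is needed: a degree-based rule converges in mean square to the exact average whenever $\epsilon$ is below half the minimum degree. This range is within a factor of five of the best possible for that rule on every connected graph.
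\end{abstract}

\section{Introduction}

In broadcast gossip a randomly chosen node transmits, all nodes that hear it update, and no reply is sent. Such updates suit wireless networks, but they do not preserve the sum of the states. One remedy is to record every change of state in a companion variable and to return a fraction of that variable to the state at later updates. The fraction is proportional to a parameter $\epsilon$, which controls both stability and speed.

Wu and Rabbat~\cite{WR12} set up a general framework of this kind. Their main theorem provides, on each strongly connected digraph, an unspecified $\eta>0$ such that the iteration converges in expectation for $\epsilon\in(0,\eta]$. Their mean-square results, for an unbiased family (UBGA) and a biased family (BBGA), also have unspecified ranges. They compute $\eta$ only for the expected BBGA iteration, and only when the Laplacian has a real spectrum.

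This article determines how large $\epsilon$ can safely be for the random iteration itself. On a digraph, the states and the companion variables can travel around a cycle at the same speed and resonate. We remove this resonance by letting them travel at different speeds. On an undirected graph, we choose weights for which the expected iteration is self-adjoint and the fluctuations can be bounded edge by edge.

\subsection{Related Work}

Broadcast gossip is due to Aysal et al.~\cite{AY09}, and companion variables were added to it by Franceschelli et al.~\cite{FGS11}. Cai and Ishii~\cite{CI12} analyze synchronous and edge-by-edge versions using eigenvalue perturbation. Their explicit bound for general digraphs concerns the synchronous version and is exponentially small in the number of nodes. Kawamura et al.~\cite{KCY18} obtain a tight bound for a deterministic continuous-time version on balanced digraphs, and they single out directed cycles as a bad case. Silvestre et al.~\cite{SHS19} give mean-square results, including results with fixed gains under symmetry assumptions, for updates of the type in~\cite{FGS11}. There the transmitter's companion variable enters the receiver's state directly, so those updates lie outside the framework of~\cite{WR12}. Sum-weight algorithms~\cite{BE10,ICH13} need no perturbation parameter, but they form their estimates by division. Our results concern the linear framework.

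Companion-variable averaging is closely related to Push--Pull gradient tracking with quadratic costs. Pu et al.~\cite{PSXN21} prove mean-square convergence of a gossip form of Push--Pull. Their step-size bounds involve specially constructed norms, and they ask for tools that give tighter bounds. Liang et al.~\cite{LLY25} analyze the synchronous method through sums of norms of matrix powers, which resemble the relaxation times used below. Alghunaim et al.~\cite{ACS26} show that noise amplification in gradient tracking depends on the location of the eigenvalues and not only on the spectral gap. For the framework of~\cite{WR12}, we know of no earlier mean-square range that is linear in the mixing rate of a digraph, or independent of the size of an undirected graph.

Several of our tools have precedents. Distinct gains are used to decouple two cascaded consensus systems in the serial consensus of Hansson and Tegling~\cite{HT24}. Correcting a slow variable by the solution of a Poisson equation is standard in stochastic approximation~\cite{KY03}, and Wang et al.~\cite{WHAY26} do so for Push--Pull. Lyapunov functions containing an inverse Laplacian give network-independent step sizes for synchronous methods~\cite{LSY19}. For symmetric pairwise gossip, Boyd et al.~\cite{BGPS06} showed that the expected update matrix controls the mean-square rate. Theorem~\ref{thm:undirected} is a broadcast counterpart of that fact.

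\subsection{Contributions and Paper Organization}

Section~\ref{sec:framework} recalls the framework. We treat the case in which a weighted sum is conserved, which includes UBGA and BBGA. We do not treat the strictly substochastic case of~\cite[Theorem~1]{WR12}.

Section~\ref{sec:second} strengthens that theorem, in the conservative case, to mean-square and almost sure convergence with an explicit $\eta$ and rate (Theorem~\ref{thm:main}). Section~\ref{sec:detuned} introduces the detuned weights. If an associated random walk has transition probabilities at most $1/2$, they give $\eta\ge10^{-9}/\tau$, where $\tau$ is a relaxation time (Theorem~\ref{thm:detuned}). We have not optimized the constant. For convergence in expectation with row-stochastic companion weights we obtain a constant of practical size (Proposition~\ref{prop:mean}).

Section~\ref{sec:undirected} gives weights on undirected graphs whose range depends only on the degrees, and it bounds their mean-square rate from both sides (Theorem~\ref{thm:undirected}). Section~\ref{sec:upper} proves matching upper bounds on $\eta$: on directed rings with rotation-invariant weights, and in terms of the minimum in-degree. Section~\ref{sec:conclusion} concludes.

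\subsection{Notation}

We write $e_k$ for the $k$th canonical vector and $\one$ for the all-ones vector. For a positive vector $p$, let $\langle x,x'\rangle_p=\sum_jp_jx_jx'_j$, with norm $\|x\|_p$. If $p^T\one=1$, let $\Var_p(x)=\|x-(p^Tx)\one\|_p^2$. A quadratic form $F(z)$ and its symmetric bilinear form $F(z,z')$ share a symbol. Quotients of vectors are taken entrywise.

\section{Framework for Broadcast Gossip Algorithms}\label{sec:framework}

\subsection{Network Model and Updates}

Let $\calG$ be a digraph on $\{1,\dots,n\}$, $n\ge2$, where $(j,k)\in\calE$ means that $j$ hears $k$. Write $\delta_j^+$ and $\delta_j^-$ for the in-degree and out-degree of $j$. The weights $a_{jk}\le1$, $b_{jk}$ and $d_j^{(k)}$ are positive for $(j,k)\in\calE$ and zero otherwise. Set
\[
A=[a_{jk}],\quad B=[b_{jk}],\quad Q=I-B,\quad (L_kx)_j=a_{jk}(x_j-x_k),\quad D_k=\diag(d^{(k)}),
\]
and let $L=\sum_kL_k$ and $D=\sum_kD_k$.

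The network holds $z=(x,y)\in\R^{2n}$, where $x$ contains the states, $y$ contains the companion variables, and $y(0)=0$. At each iteration a node $k$ is drawn uniformly and independently of the past, and $z$ is replaced by $W_kz=z+\Delta_k$, where
\begin{equation}\label{eq:update}
\Delta_k=\iota(h_k)-(0,\,y_kQe_k),\qquad h_k=-L_kx+\epsilon D_ky,\qquad \iota(h)=(h,-h),
\end{equation}
and $\epsilon>0$. These are the matrices $W_k$ of~\cite{WR12}. In a graph without loops, the transmitter keeps its state and resets its companion variable to zero. We also allow loops: a node with a loop processes its own broadcast according to~\eqref{eq:update}, which needs no extra communication.

\begin{assumption}\label{ass}
The graph $\calG$ is strongly connected and $B$ has spectral radius $1$.
\end{assumption}

Assumption~\ref{ass} is in force throughout. Its second part holds if $B$ is row or column stochastic. UBGA has $b_{jk}=1/\delta_k^-$, BBGA has $b_{jk}=1/\delta_j^+$, and both have $d_j^{(k)}=1/\delta_j^+$. The explicit results of~\cite{WR12} concern BBGA with $A=B$.

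By the Perron--Frobenius theorem there are unique positive vectors $p,v,q$ with
\[
p^TL=0,\quad v^TB=v^T,\quad Bq=q,\quad p^T\one=v^T\one=v^Tq=1.
\]
Put $w=v/q$ and $\pi_j=v_jq_j$. The matrix $P$ with entries
\[
P_{jk}=b_{jk}q_k/q_j
\]
is row stochastic with stationary distribution $\pi$. Let $\beta=\max_{j,k}P_{jk}$. Since $\|y\|_w=\|y/q\|_\pi$, the matrix $B$ is a contraction for $\|\cdot\|_w$, and $\|q\|_w=1$. On $\R^{2n}$ we use the norm
\[
\|z\|^2=\|x\|_p^2+\|y\|_w^2 .
\]

\subsection{Convergence Factors}

Each $W_k$ fixes $(\one,0)$ and preserves $v^T(x+y)$. Hence the error $z(t)-(v^Tx(0))(\one,0)$ follows the same iteration within the subspace
\[
\calH=\{(x,y):v^T(x+y)=0\}.
\]
By \emph{convergence} we mean that this error tends to zero for every $x(0)$. If $B$ is column stochastic, then $v^Tx(0)$ is the average.

Let $\bar r$ be the spectral radius of $\overline W=\frac1n\sum_kW_k$ on $\calH$. The conclusion of~\cite[Theorem~1]{WR12} is obtained there from $\bar r<1$. Let $r$ be the spectral radius of the map $\mathcal M(\Sigma)=\frac1n\sum_kW_k\Sigma W_k^T$ on the symmetric matrices with range in $\calH$. Such matrices are spanned by the products $zz^T$ with $z\in\calH$, so Gelfand's formula gives
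\begin{equation}\label{eq:r}
r=\lim_{t\to\infty}\Big(\max_{z(0)\in\calH,\ \|z(0)\|=1}\E\|z(t)\|^2\Big)^{1/t}.
\end{equation}
Jensen's inequality gives $\bar r^2\le r$, and hence
\begin{equation}\label{eq:jensen}
1-r\le2(1-\bar r).
\end{equation}

\begin{lemma}\label{lem:r}
The algorithm converges in mean square if and only if $r<1$. In that case it also converges almost surely and in expectation.
\end{lemma}

\begin{proof}
If $r<1$, the expected squared errors are summable, which gives all three kinds of convergence.

Conversely, consider the initial vectors $(x,y)\in\R^{2n}$ whose trajectories tend to $v^T(x+y)\,(\one,0)$ in mean square. They form a subspace. It is invariant under each $W_k$, because node $k$ transmits first with positive probability. By hypothesis it contains $(e_j,0)$. It therefore contains $W_k(e_j,0)=((1-a_{jk})e_j,a_{jk}e_j)$ for any in-neighbor $k\ne j$ of $j$. So it is all of $\R^{2n}$, and $\mathcal M^t\to0$.
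\end{proof}

\section{Convergence in the Second Moment}\label{sec:second}

Our bound is expressed through the expected dynamics at $\epsilon=0$. By~\eqref{eq:update},
\begin{equation}\label{eq:drift}
\sum_k\Delta_k=-Nz+\epsilon\,\iota(Dy),\qquad N(x,y)=(Lx,\ Qy-Lx).
\end{equation}
As $s\to\infty$, we have $e^{-sL}\to\one p^T$ and $e^{-sQ}\to qv^T$ exponentially fast. Along $\dot z=-Nz$ the forcing term $Lx$ thus decays exponentially, and $v^T(x+y)$ is conserved. Therefore $e^{-sN}z$ converges exponentially to
\[
z_\infty=\big(m\one,\ (v^T(x+y)-m)q\big),\qquad m=p^Tx .
\]
Write $\tilde z=(\tilde x,\tilde y)=z-z_\infty$ and
\[
\Gamma(z)=2\int_0^\infty\|e^{-sN}\tilde z\|^2\,ds .
\]
Let $\Lambda(x)=\langle x,Lx\rangle_p=\frac12\sum_{j,k}p_ja_{jk}(x_j-x_k)^2$. Define $T$, $\alpha$ and $1-\mu$ as the smallest constants for which
\begin{equation}\label{eq:constants}
\Gamma(z)\le T\|z\|^2,\qquad
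\sum_k\Var_p(L_kx)\le2\alpha\Lambda(x),\qquad
\int_0^\infty\|Qe^{-sQ}e_k\|_w^2\,ds\le(1-\mu)w_k
\end{equation}
hold for all $z\in\R^{2n}$, $x\in\R^n$ and $k$. Thus $T$ is a relaxation time, while $1-\alpha$ and $\mu$ measure how much dissipation survives the randomness of the updates. Finally, let
\[
\kappa=p^TDq,\qquad
\sigma^2=\max\Big\{1,\ \max_jD_{jj}^2\Big(1+\frac{p_j}{w_j}\Big),\ \max_{j\ne k}2a_{jk}\Big(1+\frac{w_j}{p_j}\Big)\Big\}.
\]
None of these quantities depends on $\epsilon$. The main result of this section is as follows.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the number
\[
\eta=\frac{\kappa\,\mu^2(1-\alpha)^2}{1000\,\sigma^4\,T}
\]
is positive, and $r<1-\epsilon\kappa/n$ for every $\epsilon\in(0,\eta]$. In particular, for these $\epsilon$, $x(t)\to(v^Tx(0))\one$ and $y(t)\to0$ in mean square, almost surely and in expectation.
\end{theorem}

\begin{remark}
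Theorem~\ref{thm:main} implies the mean-square statements for UBGA and BBGA in~\cite[Propositions~3 and~4]{WR12}, and its proof does not use them. The important feature for Section~\ref{sec:detuned} is that $T$ appears to the first power.
\end{remark}

\subsection{Bounds on the Constants}

\begin{lemma}\label{lem:constants}
The following statements hold.
\begin{enumerate}
\item[(a)] $1/2\le T<\infty$.
\item[(b)] $\alpha<1$ and $\alpha\le\max_{j\ne k}a_{jk}$.
\item[(c)] $\min_j\pi_j\le\mu\le1$ and $\mu\ge(1-\beta)^2/(4(1+\beta))$.
\item[(d)] $\sum_k\|\iota(D_ky)\|^2\le\|\iota(Dy)\|^2\le\sigma^2\|y\|_w^2$, \ $\sum_k\|\iota(L_kx)\|^2\le\sigma^2\Lambda(x)$, and $0<\kappa\le\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Finiteness follows from exponential convergence. Take $z=(0,y)$ with $v^Ty=0$ and $y\ne0$. Since $Q$ has norm at most $2$, we have $\|e^{-sQ}y\|_w\ge e^{-2s}\|y\|_w$. Hence $\Gamma(z)\ge\|z\|^2/2$.

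(b) We have
\[
\sum_k\Var_p(L_kx)=\sum_{j,k}p_ja_{jk}^2(x_j-x_k)^2-\sum_k(p^TL_kx)^2,
\]
which gives the second claim. If the last sum vanishes, then each $x_k$ is a weighted mean of the values at its out-neighbors, and strong connectivity forces $x$ to be constant. So the left side is strictly less than $2\Lambda(x)$ for nonconstant $x$. Compactness modulo constant vectors gives $\alpha<1$.

(c) Let $\Psi(y)=\|y\|_w^2-\int_0^\infty\|Qe^{-sQ}y\|_w^2\,ds$, so that $\mu=\min_k\Psi(e_k)/w_k$. Differentiating along $e^{-sQ}y$ gives
\begin{equation}\label{eq:Psi}
2\Psi(y,Qy)=2\langle y,Qy\rangle_w-\|Qy\|_w^2=\|y\|_w^2-\|By\|_w^2\ge0.
\end{equation}
Thus $\Psi(e^{-sQ}y)$ decreases to $(v^Ty)^2$, and $(v^Ty)^2\le\Psi(y)\le\|y\|_w^2$. Since $v_k^2/w_k=\pi_k$, the first claim follows.

Next, $\|Be_k\|_w^2=\sum_jv_jb_{jk}P_{jk}/q_k\le\beta w_k$, and so $\|Qe_k\|_w^2\le(1+\beta)w_k$. By~\eqref{eq:Psi} and the Cauchy--Schwarz inequality for $\Psi$,
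\[
(1-\beta)w_k\le2\Psi(e_k,Qe_k)\le2\sqrt{\Psi(e_k)(1+\beta)w_k}.
\]
This is the second claim.

(d) The norm inequalities follow term by term from the definition of $\sigma$ and from $\sum_k(d_j^{(k)})^2\le D_{jj}^2$. Finally, $0<\kappa\le\|Dq\|_p\le\sigma\|q\|_w=\sigma$.
\end{proof}

\subsection{The Plan}

Lemma~\ref{lem:constants} shows that $\eta>0$. Fix $\epsilon\in(0,\eta]$, write $r=1-2\lambda/n$, and suppose for a contradiction that
\begin{equation}\label{eq:contra}
\lambda\le\epsilon\kappa/2 .
\end{equation}
Set $\theta=\epsilon\sigma^2T/(1-\alpha)$. Since $\kappa\le\sigma$ and $\sigma\ge1$,
\begin{equation}\label{eq:theta}
\theta\le\frac{\kappa\mu^2(1-\alpha)}{1000\,\sigma^2}\le\frac{\mu}{1000},\qquad
\epsilon\sigma T\le(1-\alpha)\theta,\qquad \lambda\le\frac{\epsilon\sigma}2 .
\end{equation}

A linear map that preserves a closed, pointed convex cone with nonempty interior has its spectral radius as an eigenvalue, with an eigenvector in the cone~\cite[Ch.~1, Theorem~3.2]{BP94}. Hence $\mathcal M(\Sigma)=r\Sigma$ for some nonzero positive semidefinite $\Sigma$ with range in $\calH$. For the rest of this section, expectations refer to a random vector $z=(x,y)\in\calH$ with $\E zz^T=\Sigma$. Every quadratic form $F$ then satisfies $\sum_k\E F(z+\Delta_k)=(n-2\lambda)\E F(z)$. By~\eqref{eq:drift}, this reads
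\begin{equation}\label{eq:balance}
\E F(z,Nz)=\lambda\,\E F(z)+\epsilon\,\E F(z,\iota(Dy))+\frac12\sum_k\E F(\Delta_k).
\end{equation}
Define nonnegative numbers by
\[
Y^2=\E\|y\|_w^2,\qquad S^2=\E\|\tilde z\|^2,\qquad M^2=\E m^2,\qquad J^2=\sum_k\E\|\iota(h_k)\|^2 .
\]
We use~\eqref{eq:balance} in three steps. First, the changes of state $J$ are small compared with $Y$. Second, the slow component $M$ makes up a definite fraction of $Y$. Third, the slow component decays faster than~\eqref{eq:contra} allows.

\subsection{The Fast Variables}

\begin{lemma}\label{lem:states}
Under~\eqref{eq:contra}, $\sqrt T\,J\le7\theta Y$ and
\begin{equation}\label{eq:noise}
\frac12\sum_k\E\,\Gamma(\Delta_k)\le\big(\sqrt{1-\mu}+5\theta\big)^2Y^2\le Y^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $U=\epsilon\sigma\sqrt T\,Y$, and define nonnegative $X,G,H,R$ by
\[
X^2=\E\Var_p(x),\quad G^2=\E\Lambda(x),\quad H^2=\tfrac12\sum_k\E\Var_p(h_k),\quad
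R^2=\tfrac12\epsilon\sigma X^2+\epsilon\sigma XY+H^2 .
\]
Minkowski's inequality and Lemma~\ref{lem:constants} give $H\le\sqrt\alpha\,G+\epsilon\sigma Y/\sqrt2\le\sqrt\alpha\,G+U$.

Taking $F(z)=\Var_p(x)$ in~\eqref{eq:balance} gives $G^2\le R^2$. Next take $F(z)=2\int_0^\infty\Var_p(e^{-sL}x)\,ds$. This form satisfies $F(z,Nz)=\Var_p(x)$ and $0\le F(z)\le\Gamma((\tilde x,0))\le T\Var_p(x)$. Hence~\eqref{eq:balance} gives $X^2\le TR^2$. Substituting both bounds into the definition of $R$,
\[
R^2\le\big(\tfrac12\epsilon\sigma T+\alpha\big)R^2+3RU+U^2 .
\]
By~\eqref{eq:theta}, $\frac34(1-\alpha)R^2\le3RU+U^2$. This forces $R\le5U/(1-\alpha)$, because otherwise the right side would be less than $\frac{16}{25}(1-\alpha)R^2$. Thus $\sigma\sqrt T\,G\le5\theta Y$.

Lemma~\ref{lem:constants}(d) gives $J\le\sigma G+\epsilon\sigma Y$. Since $T\ge1/2$, we have $U\le\sqrt2\,\theta Y$, and therefore $\sqrt T\,J\le7\theta Y$.

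Finally, \eqref{eq:update} and~\eqref{eq:constants} give
\[
\sqrt{\Gamma(\Delta_k)}\le\sqrt T\,\|\iota(h_k)\|+|y_k|\sqrt{2(1-\mu)w_k}.
\]
Minkowski's inequality and $7/\sqrt2<5$ yield the first inequality in~\eqref{eq:noise}. The second holds because $5\theta\le\mu/2$.
\end{proof}

\begin{lemma}\label{lem:slow}
Under~\eqref{eq:contra}, $S\le Y$ and $M\ge\mu Y/3>0$.
\end{lemma}

\begin{proof}
We have $\Gamma(z,Nz)=\|\tilde z\|^2$ and $\Gamma(z)=\Gamma(\tilde z)\le T\|\tilde z\|^2$. With $F=\Gamma$, equations~\eqref{eq:theta}--\eqref{eq:noise} give
\[
S^2\le\tfrac12\theta S^2+\theta SY+\big(\sqrt{1-\mu}+5\theta\big)^2Y^2 .
\]
Using $2SY\le S^2+Y^2$ and $25\theta\le1/2$, we obtain $(1-\theta)S^2\le(1-\mu+11\theta)Y^2$. Since $12\theta\le\mu/3$, it follows that
\[
S^2\le(1-\mu+12\theta)Y^2\le(1-\mu/3)^2Y^2.
\]
On $\calH$ we have $y=\tilde y-mq$, and $\|q\|_w=1$. Hence $|Y-M|\le S$, and $M\ge\mu Y/3$. If $Y=0$, then $S=M=0$, so $z=0$ almost surely. This contradicts $\Sigma\ne0$.
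\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The drift of $m$ contains a term of order $\epsilon$ in $\tilde y$, which we remove by a correction. For any $z\in\R^{2n}$, write $\tilde z(s)=(\tilde x(s),\tilde y(s))=e^{-sN}\tilde z$, and define the linear functionals
\[
g(z)=\int_0^\infty p^TD\tilde y(s)\,ds,\qquad f(z)=p^Tx+\epsilon g(z).
\]
Then $g(Nz)=p^TD\tilde y$. If $\tilde z\ne0$, then
\[
-\frac{d}{ds}\sqrt{\Gamma(\tilde z(s))}=\frac{\|\tilde z(s)\|^2}{\sqrt{\Gamma(\tilde z(s))}}\ge\frac{\|\tilde z(s)\|}{\sqrt T}.
\]
Integrating, and using $|p^TD\tilde y|\le\sigma\|\tilde y\|_w$, we find
\begin{equation}\label{eq:g}
|g(z)|\le\sigma\sqrt{T\,\Gamma(z)}\le\sigma T\min\{\|z\|,\|\tilde z\|\}.
\end{equation}

Return to the random vector $z\in\calH$, and let $\Phi=(\E f(z)^2)^{1/2}$. By~\eqref{eq:g} and Lemma~\ref{lem:slow},
\begin{equation}\label{eq:Phi}
\Phi\ge M-\epsilon\sigma TS\ge(\mu/3-\theta)Y\ge0.3\,\mu Y>0 .
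\end{equation}
Since $p^TDy=p^TD\tilde y-\kappa m$ on $\calH$,
\[
f\big(Nz-\epsilon\,\iota(Dy)\big)=\epsilon\kappa m-\epsilon^2g(\iota(Dy))
=\epsilon\kappa f(z)-\epsilon^2\big(\kappa g(z)+g(\iota(Dy))\big).
\]
By~\eqref{eq:g}, $\kappa\le\sigma$ and $S\le Y$, the last term has root mean square at most $2\epsilon^2\sigma^2TY\le2\epsilon\theta Y$.

Also, $f(\Delta_k)=p^Th_k+\epsilon g(\Delta_k)$. Lemma~\ref{lem:states} and~\eqref{eq:g} therefore give
\[
\Big(\sum_k\E f(\Delta_k)^2\Big)^{1/2}\le J+\epsilon\sigma\sqrt{2T}\,Y\le\frac{9\theta Y}{\sqrt T}.
\]
Now take $F=f^2$ in~\eqref{eq:balance} and use~\eqref{eq:contra}:
\[
\epsilon\kappa\Phi^2-2\epsilon\theta Y\Phi\le\frac{\epsilon\kappa}2\Phi^2+\frac{81\,\theta^2Y^2}{2T}.
\]
Divide by $\epsilon\Phi^2/2$. Using $\theta/T=\epsilon\sigma^2/(1-\alpha)$, \eqref{eq:Phi} and~\eqref{eq:theta}, we get
\[
\kappa\le\frac{14\,\theta}{\mu}+\frac{900\,\sigma^2\theta}{(1-\alpha)\mu^2}
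\le\frac{914\,\sigma^2\theta}{(1-\alpha)\mu^2}\le0.914\,\kappa .
\]
This is impossible. Hence~\eqref{eq:contra} fails, that is, $r<1-\epsilon\kappa/n$. Lemma~\ref{lem:r} completes the proof. \qed

\section{Detuned Broadcast Gossip}\label{sec:detuned}

Because $Lx$ drives $y$ in~\eqref{eq:drift}, the time $T$ can be much longer than the relaxation times of $L$ and $Q$. We now choose $A$ and $d$ so that this does not happen. Given $B$, the \emph{detuned weights} are
\begin{equation}\label{eq:detuned}
a_{jk}=\frac{q_j}{1+q_j}\,P_{jk},\qquad d_j^{(k)}=\frac{2}{1+q_j}\,P_{jk}.
\end{equation}
If $B$ is row stochastic, then $q=\one$, and these are simply $A=B/2$ and $d_j^{(k)}=b_{jk}$.

For the Laplacian $K$ of a strongly connected weighted digraph, with stationary distribution $\nu$, define the relaxation time
\[
\tau(K)=\max_{x\text{ nonconstant}}\ \frac{2}{\Var_\nu(x)}\int_0^\infty\Var_\nu(e^{-sK}x)\,ds .
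\]

\begin{theorem}\label{thm:detuned}
Suppose that Assumption~\ref{ass} holds and that $P_{jk}\le1/2$ for all $j,k$. Use the weights~\eqref{eq:detuned}, and let $\tau=\max\{\tau(L),\tau(I-P)\}$. If $0<\epsilon\le10^{-9}/\tau$, then $r<1-\epsilon/n$. In particular, the states converge to $v^Tx(0)$ in mean square and almost surely.
\end{theorem}

\begin{proof}
With $p=(v+\pi)/2$ we have $p_ja_{jk}=\pi_jP_{jk}/2$. This flow is balanced at every node, so $p$ is the stationary distribution of $L$. Since $D_{jj}=2/(1+q_j)$, we get $\kappa=\sum_jv_jq_j=1$. Moreover $p_j/w_j=q_j(1+q_j)/2$, so
\[
2a_{jk}\Big(1+\frac{w_j}{p_j}\Big)\le\frac{4+2q_j(1+q_j)}{(1+q_j)^2}=D_{jj}^2\Big(1+\frac{p_j}{w_j}\Big)\le4 .
\]
Thus $\sigma\le2$. Lemma~\ref{lem:constants} gives $\alpha\le1/2$ and $\mu\ge1/24$.

It remains to bound $T$. Put $u=y/q$. The equation $\dot z=-Nz$ becomes
\[
\dot x_j=-\frac{q_j}{1+q_j}[(I-P)x]_j,\qquad
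\dot u_j=-[(I-P)u]_j+\frac1{1+q_j}[(I-P)x]_j .
\]
Subtracting, we see that $\hat x=x-u$ satisfies $\dot{\hat x}=-(I-P)\hat x$. In the coordinates $(x,\hat x)$ the system therefore splits into two uncoupled consensus systems, with Laplacians $L$ and $I-P$.

Since $\pi\le2p$ entrywise, we have $\|x-u\|_\pi^2\le3\|u\|_\pi^2+3\|x\|_p^2$, and the same holds with $\hat x$ in place of $u$. As $\|z\|^2=\|x\|_p^2+\|u\|_\pi^2$, it follows that
\[
\tfrac14\|z\|^2\le\|x\|_p^2+\|\hat x\|_\pi^2\le4\|z\|^2 .
\]
Applying the left inequality to $e^{-sN}\tilde z$ and the right one to $z$ gives
\[
\Gamma(z)\le4\tau\big(\Var_p(x)+\Var_\pi(\hat x)\big)\le16\tau\|z\|^2 .
\]
Theorem~\ref{thm:main} now applies with $1/\eta\le1000\cdot16\cdot16\tau\cdot24^2\cdot4<10^9\tau$.
\end{proof}

\begin{remark}[Size of $\tau$]\label{rem:tau}
If $\langle x,Kx\rangle_\nu\ge\gamma\Var_\nu(x)$ for all $x$, then $\tau(K)\le1/\gamma$. Let $c_{\min}$ be the least value of $\pi_jP_{jk}$ over edges with $j\ne k$. Applying Cauchy--Schwarz along a path between the extreme entries of $x$ shows that $\gamma=c_{\min}/n$ is valid for both Laplacians. Hence $\tau\le n/c_{\min}$.

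Also $\tau(K)\le16\,t_{\rm mix}$, where $t_{\rm mix}$ is the time at which the worst-case total variation distance of $e^{-sK}$ from equilibrium falls to $1/4$. Indeed, that distance is at most $2^{-\lfloor s/t_{\rm mix}\rfloor}$ at time $s$. By Riesz--Thorin interpolation, the squared $L^2(\nu)$ operator norm of $e^{-sK}-\one\nu^T$ is at most four times the distance. Integration gives the bound.
\end{remark}

\subsection{Biased Broadcast Gossip}

Take any strongly connected digraph, and add a loop at each node of in-degree one. Counting loops in the in-degrees, set
\[
b_{jk}=d_j^{(k)}=1/\delta_j^+,\qquad a_{jk}=1/(2\delta_j^+).
\]
This is BBGA with its state weights halved. Theorem~\ref{thm:detuned} applies with $\tau=2\tau(Q)$. So $\epsilon$ may be an absolute constant times $1/t_{\rm mix}$, and the asymptotic time constant of the mean squared error is then $O(n\,t_{\rm mix})$ broadcasts.

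For convergence in expectation the constant can be much larger. Let $\xi_2$ be a nonzero eigenvalue of $Q$ with least real part.

\begin{proposition}\label{prop:mean}
Let $B$ be row stochastic, $D=I$, and $A=aB$ with $0<a<1$. If
\[
0<\epsilon<(1-a)(1-1/n)\Re\xi_2,
\]
then $\bar r<1$.
\end{proposition}

\begin{proof}
Here $L=aQ$. Triangularizing $Q$ shows that the eigenvalues of $\overline W$ are $1-\omega/n$, where
\begin{equation}\label{eq:char}
(\omega-a\xi)(\omega-\xi)=\epsilon\omega
\end{equation}
and $\xi$ runs over the eigenvalues of $Q$. The simple eigenvalue $\xi=0$ gives $1-\epsilon/n\in(0,1)$, together with the eigenvalue $1$ belonging to $(\one,0)\notin\calH$.

Let $\xi\ne0$, so that $\omega\ne0$. Put $\zeta=1/\xi$ and $u=1/\omega$. Since $|1-\xi|\le1$, we have $\Re\zeta\ge1/2$. Suppose that $|1-\omega/n|\ge1$. Then $\Re u\le1/(2n)$, so both $\zeta-u$ and $\zeta-au$ have real part at least $c=(1-1/n)\Re\zeta$. Their reciprocals lie in a common disc of diameter $1/c$. By~\eqref{eq:char},
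\[
\frac{(1-a)|\xi|^2}{\epsilon}=\Big|\frac1{\zeta-u}-\frac1{\zeta-au}\Big|\le\frac1c .
\]
As $|\xi|^2\Re\zeta=\Re\xi$, this contradicts the assumption on $\epsilon$.
\end{proof}

On the basis of simulations, Wu and Rabbat suggest $\epsilon=\Re(\xi_2)/2$ for digraphs. With their weights $A=B$ this rule can diverge, as Proposition~\ref{prop:ring} shows. With $A=B/4$ it converges in expectation on every strongly connected digraph with $n\ge4$.

\subsection{Unbiased Broadcast Gossip}

If $B$ is column stochastic, Theorem~\ref{thm:detuned} gives the exact average. The weights~\eqref{eq:detuned} then use $q=\lim_{t\to\infty}((I+B)/2)^t\one$. This vector does not depend on the data, but it must be computed in advance.

On a balanced digraph with all degrees $\delta_j=\delta_j^+=\delta_j^-$ at least two, take $b_{jk}=1/\delta_k$. Then $q_j$ is $\delta_j$ divided by the average degree, and $P_{jk}=1/\delta_j$. Remark~\ref{rem:tau} gives $\tau\le n|\calE|$.

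On an arbitrary strongly connected digraph without loops, choose one simple directed cycle through each edge. Let $c_{jk}$ count the chosen cycles that use $(j,k)$. Add a loop at each node $j$ with weight $c_{jj}=\sum_{k\ne j}c_{jk}$, and put $b_{jk}=c_{jk}/\sum_ic_{ik}$. Then $P_{jk}=c_{jk}/\sum_ic_{ji}\le1/2$ and $c_{\min}\ge1/(2n|\calE|)$, where $|\calE|$ counts the original edges. Hence $\tau\le2n^2|\calE|$. With loops and precomputed weights, exact averaging thus has a polynomial mean-square time constant on every strongly connected digraph.

\section{Undirected Graphs}\label{sec:undirected}

On undirected graphs the perturbation need not be small relative to the mixing rate. Put
\[
\bar a=\max_{j\ne k}\tfrac12(a_{jk}+a_{kj}),\qquad \bar d=\max_{j,k}d_j^{(k)}.
\]

\begin{theorem}\label{thm:undirected}
Suppose that Assumption~\ref{ass} holds and that, for all $j,k$,
\begin{equation}\label{eq:matched}
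p_ja_{jk}=p_ka_{kj},\qquad w_jb_{jk}=w_kb_{kj},\qquad p_jD_{jj}=\kappa w_j .
\end{equation}
If $\epsilon>0$ and $\vartheta=1-\bar a-\epsilon\bar d>0$, then $r<1$ and
\[
\vartheta(1-\bar r)\le1-r\le2(1-\bar r).
\]
\end{theorem}

The last condition in~\eqref{eq:matched} only asks that $p_jD_{jj}$ be proportional to $w_j$. The constant is then $\kappa$, because $w^Tq=1$.

\begin{proof}
The matrix $Q$ is self-adjoint for $\langle\cdot,\cdot\rangle_w$, with kernel spanned by $q$. It is positive definite on its range $\{u:v^Tu=0\}$, and we write $Q^{-1}$ for its inverse there. For $u$ in this range and any $y$, we have $\langle u,Q^{-1}Qy\rangle_w=\langle u,y\rangle_w$. Define two forms on $\calH$:
\[
V(z)=\|x\|_p^2+\epsilon\kappa\langle x+y,Q^{-1}(x+y)\rangle_w,\qquad
C(z)=\Lambda(x)+\epsilon\kappa\|y\|_w^2 .
\]
The form $V$ is positive definite. So is $C$, since $C(z)=0$ means that $y=0$, $x$ is constant and $v^Tx=0$.

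A broadcast by $k$ changes $x$ by $h_k$ and changes $x+y$ by $-y_kQe_k$. Hence, for $z,z'\in\calH$, condition~\eqref{eq:matched} gives
\[
V\big(z',n(I-\overline W)z\big)=\langle x',Lx\rangle_p-\epsilon\kappa\langle x',y\rangle_w+\epsilon\kappa\langle x'+y',y\rangle_w=C(z',z).
\]
So $\overline W$ is self-adjoint on $\calH$ for the inner product $V$. Its largest eigenvalue $\lambda_2$ on $\calH$ satisfies
\[
n(1-\lambda_2)=\min_{z\ne0}C(z)/V(z)>0 .
\]

We now bound the fluctuations. Pairing the two directions of each edge gives $\sum_k\|L_kx\|_p^2\le2\bar a\Lambda(x)$. Also $\sum_k\|D_ky\|_p^2\le\bar d\kappa\|y\|_w^2$. The Minkowski and Cauchy--Schwarz inequalities then give
\[
\sum_k\|h_k\|_p^2\le(\bar a+\epsilon\bar d)\big(2\Lambda(x)+\epsilon\kappa\|y\|_w^2\big).
\]
Moreover $\langle Qe_k,Q^{-1}Qe_k\rangle_w=(1-b_{kk})w_k\le w_k$, however small the spectral gap of $Q$ may be. Therefore
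\begin{align*}
\sum_k\big(V(W_kz)-V(z)\big)&=-2C(z)+\sum_kV(\Delta_k)\\
&\le-2C(z)+\epsilon\kappa\|y\|_w^2+(1-\vartheta)\big(2\Lambda(x)+\epsilon\kappa\|y\|_w^2\big)\\
&=-\vartheta\big(2\Lambda(x)+\epsilon\kappa\|y\|_w^2\big)\ \le\ -\vartheta\,C(z).
\end{align*}
It follows that $\E V(z(t))\le(1-\vartheta(1-\lambda_2))^tV(z(0))$ for $z(0)\in\calH$. By~\eqref{eq:r}, $1-r\ge\vartheta(1-\lambda_2)>0$. The claim follows from $\lambda_2\le\bar r$ and~\eqref{eq:jensen}.
\end{proof}

\begin{corollary}\label{cor:undirected}
Let $\calG$ be connected and undirected, without loops, with degrees $\delta_j$ and minimum degree $\delta$.
\begin{enumerate}
\item[(a)] UBGA with $a_{jk}=\delta_j/(\delta_j+\delta_k)$ converges to the average, in mean square and almost surely, whenever $0<\epsilon<\delta/2$. In particular, $\epsilon=1/4$ works on every such graph, with $\vartheta\ge1/4$.
\item[(b)] BBGA with $A=aB$, $0<a\le1$, converges to the degree-weighted average in the same senses whenever $0<\epsilon<\delta-a$.
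\end{enumerate}
\end{corollary}

\begin{proof}
In both cases $D=I$ and $\bar d=1/\delta$. In (a), both $p_j$ and $w_j$ are proportional to $1/\delta_j$, and $\bar a=1/2$. In (b), both are proportional to $\delta_j$, and $\bar a\le a/\delta$. Condition~\eqref{eq:matched} follows by substitution.
\end{proof}

The rule in (a) uses only the two degrees that a UBGA receiver already needs.

\begin{remark}[Optimal perturbation parameter]
In (b), let $a=1$ and $\delta\ge3$. By~\cite[Theorem~3]{WR12}, the minimum of $\bar r$ over $\epsilon$ is $1-\xi_2/(2n)$, attained at $\epsilon^*=\xi_2/2\le1$. At that point $\vartheta\ge1/3$, so $1-r\ge\xi_2/(6n)$. By~\eqref{eq:jensen}, every $\epsilon$ has $1-r\le\xi_2/n$. Thus $\epsilon^*$ also maximizes $1-r$ to within a factor of six.
\end{remark}

\section{Upper Bounds on $\eta$}\label{sec:upper}

\subsection{Directed Rings}

Let $\calG_n$ be the digraph on $\mathbb Z_n$ in which node $j$ hears $j-1$ and $j-2$. Call the weights \emph{rotation invariant} if they depend only on $j-k$. Then $D$ is a multiple of $I$. Only $\epsilon D_k$ enters the update, so we may normalize $D=I$.

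\begin{proposition}\label{prop:ring}
Consider $\calG_n$ with $n\ge12$.
\begin{enumerate}
\item[(a)] For any rotation-invariant weights satisfying Assumption~\ref{ass} and $D=I$, the condition $\bar r<1$ requires $\epsilon<40\pi^2/n^2$. Moreover, $1-r\le60\pi^2/n^3$ for every $\epsilon$.
\item[(b)] For BBGA with $A=B$, the condition $\bar r<1$ requires $\epsilon=O(n^{-3})$. Moreover, $1-r\le O(n^{-4})$ uniformly in $\epsilon$.
\item[(c)] For BBGA with the detuned weights $A=B/2$, we have $1-r>\epsilon/n$ whenever $0<\epsilon\le2\cdot10^{-9}/n^2$. The limit is the exact average.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\phi=2\pi/n$. The vector $(e^{\mathrm ij\phi})_j$ is an eigenvector of $L$ and of $Q$, with eigenvalues $\ell$ and $\xi$. Each is a positive combination of $1-e^{-\mathrm i\phi}$ and $1-e^{-2\mathrm i\phi}$. The coefficients are at most $1$ for $\ell$ and sum to $1$ for $\xi$. Hence both arguments lie in $[\pi/2-\phi,\pi/2]$, and $|\ell|+|\xi|\le5\phi$.

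The corresponding eigenvalues of $\overline W$ on $\calH$ are $1-\omega_{1}/n$ and $1-\omega_2/n$, where
\[
\omega_1+\omega_2=s:=\ell+\xi+\epsilon,\qquad \omega_1\omega_2=c:=\ell\xi .
\]
If $\bar r<1$, both $\omega_i$ have positive real part, and so
\[
0<\Re\Big(\frac1{\omega_1}+\frac1{\omega_2}\Big)=\Re\Big(\frac1\ell+\frac1\xi+\frac\epsilon{\ell\xi}\Big)
\le\frac{(|\ell|+|\xi|)\sin\phi-\epsilon\cos2\phi}{|\ell\xi|}.
\]
As $\cos2\phi\ge1/2$, this gives $\epsilon<10\phi^2$. Then $\Re s<15\phi^2$, so $1-\bar r\le15\phi^2/(2n)$. The last inequality is trivial when $\bar r\ge1$. Now apply~\eqref{eq:jensen}.

(b) Expanding in real and imaginary parts gives the identity
\[
\Re s\,\Re(s\bar c)-(\Im c)^2=\Re\omega_1\,\Re\omega_2\,|\omega_1+\bar\omega_2|^2 .
\]
For $\ell=\xi$, the left side equals $(\Re\xi)^2(2\Re\xi+\epsilon)^2-\epsilon^2(\Im\xi)^2$. Thus $\bar r<1$ requires
\[
\epsilon\,(\Im\xi-\Re\xi)<2(\Re\xi)^2 .
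\]
This is a stability condition of the continuous-time kind studied in~\cite{KCY18}. Here $\Re\xi=O(n^{-2})$ and $\Im\xi-\Re\xi=\Theta(n^{-1})$, so $\epsilon=O(n^{-3})$. The vector $(\one,-\one)\in\calH$ has eigenvalue $1-\epsilon/n$, so~\eqref{eq:jensen} gives $1-r\le2\epsilon/n=O(n^{-4})$. If $\bar r\ge1$, then $1-r\le0$.

(c) The matrix $B$ is doubly stochastic and circulant, and $\Re\xi_2\ge\sin^2(\pi/n)\ge4/n^2$. Since $Q$ is normal, Remark~\ref{rem:tau} gives $\tau=2\tau(Q)\le n^2/2$. Apply Theorem~\ref{thm:detuned}.
\end{proof}

In particular, neither $1/T$ in Theorem~\ref{thm:main} nor $1/\tau$ in Theorem~\ref{thm:detuned} can be replaced by a more slowly decaying power.

\subsection{Nodes of Small Degree}

\begin{proposition}\label{prop:degree}
Let $\calG$ have no loops and minimum in-degree $\delta$, and let $d_j^{(k)}=1/\delta_j^+$ on the edges. For any $A$ and $B$ as in Section~\ref{sec:framework}, if $\epsilon\ge2\delta+1/2$, then $r>1$.
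\end{proposition}

\begin{proof}
Choose $j$ with in-degree $\delta$, and let $z(0)=(-e_j,e_j)\in\calH$. For $k\ne j$, equation~\eqref{eq:update} gives $W_kz(0)=(1-a_{jk}-\epsilon d_j^{(k)})z(0)$. Keeping in~\eqref{eq:r} only the sample paths on which $j$ does not transmit, we obtain
\[
r\ge\frac1n\sum_{k\ne j}\big(1-a_{jk}-\epsilon d_j^{(k)}\big)^2
\ge\frac1n\Big(n-1-\delta+\delta\Big(1+\frac1{2\delta}\Big)^2\Big)>1 .\qedhere
\]
\end{proof}

By Lemma~\ref{lem:r}, mean-square convergence then fails for some $x(0)$, even though $y(0)=0$. Since $2\delta+1/2\le5\delta/2$, the range in Corollary~\ref{cor:undirected}(a) is within a factor of five of the best possible on every connected undirected graph. The proposition also shows that the range $\epsilon<2(n-1)^2/n$, given in~\cite{WR12} for convergence of BBGA in expectation, does not ensure mean-square convergence on sparse graphs.

\section{Conclusion and Future Work}\label{sec:conclusion}

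For conservative broadcast gossip with companion variables, we have replaced an unspecified range of convergence in expectation by an explicit range of mean-square convergence, together with a rate. When the transition probabilities are at most $1/2$, detuning makes the range linear in an inverse relaxation time, and directed rings show that this exponent is best possible. On undirected graphs, suitable local weights give a range of the order of the minimum degree.

Several questions remain. The constant in Theorem~\ref{thm:detuned} is too small to guide practice, and it would be useful to bring it closer to the one in Proposition~\ref{prop:mean}. Our upper bound on rings covers only rotation-invariant weights. Finally, detuned exact averaging on an irregular digraph uses a precomputed Perron vector, and we have not analyzed a version that estimates this vector while the algorithm runs.

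\end{document}
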